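# A SHORT PROOF OF SECOND-ORDER CONVERGENCE FOR A TRUST-REGION METHOD ON ARBITRARY CLOSED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Martínez and Santos proved that the weakly regular limit points of their trust-region method for equality constrained minimization are second-order stationary. The method uses exact Hessians, solves its subproblems globally on the true feasible set, and starts each iteration with a radius above a fixed positive threshold. We give a short proof of this theorem from Taylor's formula alone. It needs no weak regularity, and it applies to any closed feasible set and any $C^2$ objective function.*

Keywords: Trust-region methods, Constrained Minimization, Second-Order Stationarity, Regularization.

## 1. INTRODUCTION

An ill-conditioned system $F(x)=y$ can be stabilized by prescribing a bound on a norm of the unknown, as in Vogel [9]:

$$\text{Minimize } \|F(x)-y\|^2 \quad\text{subject to } |x|\le\theta. \tag{1}$$

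When the constraint is this simple, it can be kept unchanged in the subproblems of a trust-region method. With that application in mind, Martínez and Santos [4] introduced a method for the problem

$$\text{Minimize } f(x) \quad\text{subject to } x\in\mathcal S, \tag{2}$$

where $\mathcal S\subset\mathbb R^n$ is closed, and established its first-order convergence.

In [5] they considered $\mathcal S=\{x \mid h(x)=0\}$, with $f,h\in C^3$, exact Hessians and global solution of the subproblems. Their main result, Theorem 3.10, says that every *weakly regular* limit point $x_*$ is second-order stationary along feasible arcs. Weak regularity means that, for any feasible sequence $x_k\to x_*$, each feasible arc through $x_*$ is locally a $C^3$ limit of feasible arcs through the points $x_k$.

The proof in [5], which is the only one known to us, has two cases. If the accepted radii approach zero, a descent arc is transported from $x_*$ to the iterates. The times at which the transported arcs leave the trust regions are estimated by a lemma adapted from [4], and the models are expanded along those arcs. The first-order part of this case is referred to [4]. If the radii stay away from zero, a limiting subproblem is studied instead.

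Here we compare all trial steps taken near $x_*$ with *one fixed feasible point*. If $x_*$ is not stationary, this point can be chosen so that no reduction of the radius ever removes it from the trust region. The transport of arcs, the exit times, the limiting subproblem and the division into cases all disappear, and both orders of stationarity are obtained together. For any closed $\mathcal S$ and $f\in C^2$, we find that every limit point satisfies

$$f(z)\ge f(x_*)-o(\|z-x_*\|^2)\qquad (z\to x_*,\ z\in\mathcal S), \tag{3}$$

which implies the conditions along arcs.

The ingredients have precedents. Excluding a limit point by a uniform decrease in its neighborhood is a classical scheme, due in general form to Polak [8]. Bounding the radius from below by showing that short steps are accepted is standard in trust-region theory [3]. A fixed comparison point appears in [5, equation (66)], but only after the radii are assumed to be bounded away from zero; we use such a point to prove that bound.

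The closest argument we know is that of Olikier and Waldspurger [6, Section 5]. They obtain first-order stationarity for the projected gradient method on any closed set by bounding the backtracking uniformly near a nonstationary point. See also Pauwels [7] for constant step sizes. Condition (3) is equivalent to the second-order case of a condition on Taylor models used by Cartis, Gould and Toint [2, Section 2], who prove complexity bounds on closed sets for an adaptive regularization method.

Section 2 contains the algorithm and the whole proof of the main theorem. Section 3 is a complement, in which the local result of [5] is derived directly, with one of its implicit assumptions made explicit. Two examples are given in Section 4, and Section 5 concludes.

## 2. THE TRUST-REGION METHOD

Let $\mathcal S\subset\mathbb R^n$ be nonempty and closed, let $f\in C^2(\mathbb R^n)$, and let $\|\cdot\|$ be any norm. Write

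$$\psi_x(s)=\nabla f(x)^Ts+\tfrac12 s^T\nabla^2f(x)s .$$

By Taylor's formula, $f(x+s)-f(x)-\psi_x(s)=\frac12s^T[\nabla^2f(x+ts)-\nabla^2f(x)]s$ for some $t\in[0,1]$. Since $\nabla^2 f$ is continuous, for each $x_*$ and $\varepsilon>0$ there is $\delta>0$ such that

$$|f(x+s)-f(x)-\psi_x(s)|\le\varepsilon\|s\|^2\quad\text{if } \|x-x_*\|\le\delta \text{ and } \|s\|\le\delta. \tag{4}$$

The following is Algorithm 3.1 of [5] with exact Hessians, stated for problem (2).

**ALGORITHM 2.1:** Fix $0<\sigma_1<\sigma_2<1$, $\alpha\in(0,1)$, $\Delta_{\min}>0$ and $x_0\in\mathcal S$. Iteration $k$ starts from $x_k\in\mathcal S$.

STEP 1: Choose any radius $\Delta\ge\Delta_{\min}$.

STEP 2: Let the trial step $s$ be a global solution of

$$\text{Minimize } \psi_{x_k}(s)\quad\text{subject to } x_k+s\in\mathcal S,\ \ \|s\|\le\Delta. \tag{5}$$

Stop if $\psi_{x_k}(s)=0$.

STEP 3: Accept $s$, and end the iteration with $x_{k+1}=x_k+s$, if

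$$f(x_k+s)\le f(x_k)+\alpha\psi_{x_k}(s). \tag{6}$$

Otherwise reject $s$, replace $\Delta$ by any number in $[\sigma_1\|s\|,\sigma_2\Delta]$, and return to Step 2.

The feasible set of (5) is compact and contains $0$. Hence trial steps exist, they satisfy $\psi_{x_k}(s)\le0$, and $f(x_k)$ is nonincreasing.

**DEFINITION 2.2:** *A point $x_*\in\mathcal S$ is* second-order stationary *if every $C^2$ arc $\gamma:[-b,b]\to\mathcal S$, with $b>0$ and $\gamma(0)=x_*$, satisfies*

$$(f\circ\gamma)'(0)=0\quad\text{and}\quad(f\circ\gamma)''(0)\ge0. \tag{7}$$

In [5], (7) is required only for $C^3$ arcs with $\gamma'(0)\neq0$, so a point that is stationary in our sense is also stationary in theirs. Condition (3) means that, for each $c>0$, we have $f(z)\ge f(x_*)-c\|z-x_*\|^2$ for all $z\in\mathcal S$ close enough to $x_*$.

**THEOREM 2.3:** *Let $\mathcal S$ be closed and $f\in C^2(\mathbb R^n)$. Every limit point $x_*$ of an infinite sequence generated by Algorithm 2.1 satisfies (3) and is second-order stationary.*

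The proof rests on one lemma.

**LEMMA 2.4:** *Suppose that (3) fails at $x_*\in\mathcal S$. Then there are a neighborhood $\mathcal U$ of $x_*$ and $\eta>0$ such that, whenever $x_k\in\mathcal U$, iteration $k$ produces a point $x_{k+1}$ with $f(x_{k+1})\le f(x_k)-\eta$.*

*Proof:* By (4) and the failure of (3), there is $c>0$ such that

$$\psi_{x_*}(z-x_*)<-c\|z-x_*\|^2$$

for points $z\in\mathcal S$ arbitrarily close to $x_*$. Let $\delta$ correspond in (4) to $\varepsilon=(1-\alpha)c\sigma_1^2$. Fix one such $z$ with $\|z-x_*\|<\min\{\Delta_{\min},\sigma_1\delta\}$. Both inequalities are strict. So we can fix $r$, slightly larger than $\|z-x_*\|$, such that $r<\min\{\Delta_{\min},\sigma_1\delta\}$ and $x_*$ belongs to the open set

$$\mathcal U=\{x \mid \|x-x_*\|<\delta,\ \ \|z-x\|<r,\ \ \psi_x(z-x)<-cr^2\}.$$

Let $x_k\in\mathcal U$, and let $s$ be a trial step for a radius $\Delta\ge r$. Since $z-x_k$ is feasible for (5),

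$$\psi_{x_k}(s)\le\psi_{x_k}(z-x_k)<-cr^2. \tag{8}$$

In particular, the algorithm does not stop at this trial. If $\sigma_1\|s\|\le r$, then $\|s\|\le\delta$, and (4) and (8) give

$$f(x_k+s)-f(x_k)\le\psi_{x_k}(s)+(1-\alpha)cr^2<\alpha\psi_{x_k}(s),$$

so $s$ is accepted. Consequently, if $s$ is rejected, the next radius is at least $\sigma_1\|s\|>r$.

The first radius is at least $\Delta_{\min}>r$, so by induction all radii of iteration $k$ exceed $r$. Each rejection multiplies the radius by at most $\sigma_2<1$, so some step is accepted. By (6) and (8), it decreases $f$ by at least $\eta=\alpha cr^2$. □

*Proof of Theorem 2.3:* Since $\mathcal S$ is closed, $x_*\in\mathcal S$. The monotone sequence $f(x_k)$ has a subsequence converging to $f(x_*)$, so $f(x_k)-f(x_{k+1})\to0$. Every neighborhood of $x_*$ contains $x_k$ for infinitely many $k$. By Lemma 2.4, (3) must hold.

Now let $\gamma$ be as in Definition 2.2. Since $\|\gamma(t)-x_*\|=O(|t|)$, taking $z=\gamma(t)$ in (3) gives

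$$t\,(f\circ\gamma)'(0)+\tfrac12t^2(f\circ\gamma)''(0)\ge-o(t^2).$$

Dividing by $|t|$ and letting $t\to0$ from both sides, we get $(f\circ\gamma)'(0)=0$. Dividing then by $t^2$, we get $(f\circ\gamma)''(0)\ge0$. □

For $\mathcal S=\{x\mid h(x)=0\}$, this proves Theorem 3.10 of [5], without its weak regularity hypothesis.

The lemma also covers finite sequences. Taking $x_*=x_k$, we see that if $x_k$ is not second-order stationary, then iteration $k$ neither stops nor rejects infinitely many steps. These are Theorems 3.5 and 3.6 of [5].

## 3. THE LOCAL METHOD

Comparison with a fixed feasible point, now $x_*$ itself, also shortens the local analysis. Nothing in this section is needed for Theorem 2.3.

Let $\mathcal S=\{x\mid h(x)=0\}$, where $f$ and $h:\mathbb R^n\to\mathbb R^m$ are $C^2$. Let $x_*\in\mathcal S$ be such that $h'(x_*)$ has rank $m$ and the second-order sufficient conditions hold. That is, $\nabla f(x_*)+h'(x_*)^T\mu^*=0$ for some $\mu^*$, and $\nabla^2f(x_*)+\sum_i\mu_i^*\nabla^2h_i(x_*)$ is positive definite on the null space of $h'(x_*)$. By the classical sufficiency theorem [1, Proposition 3.2.1], there is $\kappa>0$ such that

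$$f(x)\ge f(x_*)+\kappa\|x-x_*\|^2\quad\text{for all } x\in\mathcal S \text{ near } x_*. \tag{9}$$

For symmetric $B$, the subproblem without a trust region is

$$\text{Minimize } \nabla f(x)^T(y-x)+\tfrac12(y-x)^TB(y-x)\quad\text{subject to } h(y)=0, \tag{10}$$

and its Lagrange system is

$$\nabla f(x)+B(y-x)+h'(y)^T\mu=0,\qquad h(y)=0. \tag{11}$$

By the rank and definiteness conditions, the Jacobian of (11) with respect to $(y,\mu)$ is nonsingular at $x=y=x_*$, $\mu=\mu^*$, $B=\nabla^2f(x_*)$. So (11) defines a $C^1$ implicit function $y=\Phi(x,B)$ near $(x_*,\nabla^2f(x_*))$, and $\Phi(x_*,B)=x_*$ by local uniqueness. Let $\Phi'$ denote its derivative with respect to $x$. The derivative of (11) with respect to $x$ vanishes when $B=\nabla^2f(x)$, and therefore

$$\Phi'(x,\nabla^2f(x))=0\quad\text{for } x \text{ near } x_*. \tag{12}$$

**Local Assumptions.** In addition to the conditions above, suppose that there are $L,p>0$ such that, for all $(x,B)$ near $(x_*,\nabla^2f(x_*))$:

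(a) $\Phi(x,B)$ is the unique global solution of (10);

(b) $\|\Phi'(x,B)-\Phi'(x_*,B)\|\le L\|x-x_*\|^p$ in the induced norm.

Assumption (b) is (17) of [5]. Assumption (a) is implicit there, since $\Phi$ is defined as the solution of (10) and then identified with the implicit function. With this reading, the next statement is Theorem 3.11 of [5]. Example 4.2 shows that it is false if (a) is omitted.

**THEOREM 3.1:** *Suppose that a limit point $x_*$ of an infinite sequence generated by Algorithm 2.1 satisfies the Local Assumptions. Then $x_k\to x_*$ and, for all large $k$,*

$$\|x_{k+1}-x_*\|\le2L\|x_k-x_*\|^{p+1}.$$

*Proof:* Let $e=\|x_k-x_*\|$ be small, and put $B=\nabla^2f(x_k)$ and $y=\Phi(x_k,B)$. By (12) and (b), $\|\Phi'(x_*,B)\|\le Le^p$. By (b) again, $\|\Phi'(\cdot,B)\|\le2Le^p$ on the segment $[x_*,x_k]$. The mean value inequality gives

$$\|y-x_*\|\le2Le^{p+1}\le e/2. \tag{13}$$

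Thus $s=y-x_k$ satisfies $\|s\|\le2e\le\Delta_{\min}$, and by (a) it is the first trial step.

Use (4) with $\varepsilon=(1-\alpha)\kappa/8$. By (a) and (9),

$$\psi_{x_k}(s)\le\psi_{x_k}(x_*-x_k)\le f(x_*)-f(x_k)+\varepsilon e^2\le-\kappa e^2/2 .$$

Hence $f(y)-f(x_k)\le\psi_{x_k}(s)+4\varepsilon e^2\le\alpha\psi_{x_k}(s)$, and $x_{k+1}=y$.

The smallness required of $e$ does not depend on $k$. It holds for some $k$ because $x_*$ is a limit point, and by (13) it holds for all later $k$. □

## 4. EXAMPLES

We write $x=(u,v)\in\mathbb R^2$ and use the Euclidean norm.

**EXAMPLE 4.1:** Let $h(u,v)=uv$ and $f(u,v)=u^2+u^4-v^2$. The arc $\gamma(t)=(0,t)$ shows that the origin is not second-order stationary. It is not weakly regular either: a feasible arc through $(1/k,0)$ has a horizontal derivative at that point, so such arcs cannot converge to $\gamma$ in $C^1$. Theorem 3.10 of [5] therefore does not exclude the origin as a limit point, whereas Theorem 2.3 does.

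**EXAMPLE 4.2:** Let $h(u,v)=v^2-1$ and $f(u,v)=u^2+u^4-u^4(v^2-1)^2$. The global minimizers $(0,\pm1)$ satisfy the rank condition and the second-order sufficient conditions. The data are smooth, so (b) holds with $p=1$. At a feasible point,

$$\psi_x(s)=(2u+4u^3)s_1+(1+6u^2)s_1^2-4u^4s_2^2,$$

and $x+s$ is feasible exactly when $s_2\in\{0,-2v\}$. Start every iteration with $\Delta=3$. For small $u\neq0$, the first trial point is

$$\left(\frac{4u^3}{1+6u^2},\,-v\right).$$

The actual and predicted reductions are both $u^2+O(u^4)$, so this point is accepted. The sequence is infinite and has both minimizers as limit points. Thus assumption (a) cannot be dropped from Theorem 3.1.

## 5. CONCLUSIONS

The second-order convergence of Algorithm 2.1 follows from one observation. Near a nonstationary point, a fixed feasible point guarantees a fixed decrease of the model. A step can then be rejected only if it is so long that the next trust region still contains that point.

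The argument uses exact Hessians, global solutions of the subproblems, and the bound $\Delta_{\min}$ on the first radius, all of which are hypotheses of the original theorem. Of the feasible set it uses only closedness. It therefore applies directly to inequality constrained problems such as (1), when the objective is $C^2$, without identification of the active constraints.
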